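\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts, amssymb, amsmath, fullpage}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On a second moment proof for the block Gaussian Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Gaussian Kaczmarz method solves an over-determined linear system by repeatedly projecting onto the solution set of $s$ Gaussian combinations of its equations. Rebrova and Needell proved that it converges exponentially in expectation, at a rate that improves with $s$.

We give a proof of their result in a few lines, with better constants and without their restriction on the condition number. We write down one vector in the row space of the sketch and apply the Cauchy--Schwarz inequality. Only the second and fourth moments of a normal random variable are used. A second choice of the vector gives the convergence factor $1-s\sigma_{min}^2(A)/\|A\|_F^2$, in which the constant is optimal.
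\end{abstract}

\maketitle

\section{Introduction}
The purpose of this note is to give an elementary proof of the main convergence estimates of Rebrova and Needell \cite{RebNee} for the block Gaussian Kaczmarz method. We first recall the single-row method, whose rate is the natural benchmark.

\subsection{Kaczmarz algorithms}
Consider a consistent system
\begin{equation}\label{system}
Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ has rank $n$, and let $x_*$ be its solution. A step of the Kaczmarz method \cite{Kaz} picks one equation and moves to the nearest point that satisfies it. Strohmer and Vershynin \cite{StrVer} showed that if equations are drawn with probabilities proportional to the squared row norms, then
\begin{equation}\label{SV}
\E\|x_k-x_*\|_2^2\le\Big(1-\frac1R\Big)^k\|x_0-x_*\|_2^2,
\qquad R:=\frac{\|A\|_F^2}{\sigma_{min}^2(A)}.
\end{equation}

\subsection{Notations}
Throughout, $A$, $b$, $x_*$ and $R$ are as above. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $\sigma_{min}(A)>0$ for the least singular value, and $\kappa(A):=\|A\|/\sigma_{min}(A)$. Thus $n\le R\le n\kappa^2(A)$. A dagger denotes the Moore--Penrose inverse.

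\subsection{Organization and Contribution}
Section~\ref{sec:bgk} defines the method, states the results and compares our argument with earlier ones. The main contribution is the proof in Subsection~\ref{proof1}, which yields both main theorems of \cite{RebNee} and relies on no result from the literature. Subsection~\ref{proof2} is an optional refinement that finds the best constant. Section~\ref{sec:concl} concludes.

\section{Block Gaussian Kaczmarz}\label{sec:bgk}

Block Kaczmarz methods \cite{Elf,NeeTro} enforce several equations at once. In the sketch-and-project framework of Gower and Richt\'arik \cite{GowRic}, these equations are $S^TAx=S^Tb$ for a random $m\times s$ matrix $S$. With $A_S:=S^TA$, the step is
\begin{equation}\label{iter}
x_{k+1}=(\Id-A_S^\dagger A_S)x_k+A_S^\dagger S^Tb.
\end{equation}
In the \emph{block Gaussian Kaczmarz} (BGK) method, $S$ has i.i.d.\ standard normal entries and is drawn independently at each step. We say that the method \emph{has rate $\rho$} if, for all $x_0\in\R^n$ and $k\ge1$,
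\begin{equation}\label{rate}
\E\|x_k-x_*\|_2^2\le(1-\rho)^k\|x_0-x_*\|_2^2 .
\end{equation}
A method that has rate $\rho\le1$ also has every smaller rate.

For $s=1$, the rate $2/(\pi R)$ was obtained in \cite{GowRic}. The main results of Rebrova and Needell \cite[Theorems 2.1 and 2.3]{RebNee} cover general $s$ and give the rates
\begin{equation}\label{RN}
\frac{s}{15m\kappa^2(A)}
\qquad\text{and}\qquad
\frac1{80}\left[\frac{\sqrt s\,\sigma_{min}(A)}{\sqrt s\|A\|+\|A\|_F}\right]^2,
\end{equation}
the first under the assumption $\kappa^2(A)\le e^{m/4}/3$.

\subsection{Main results}
Both rates follow from a single estimate.

\begin{theorem}\label{theor1}
For every consistent system \eqref{system} of full column rank and every block size $s\ge1$, the BGK iterates started from any $x_0$ obey
$$
\E\|x_k-x_*\|_2^2\le\left(1-\frac{s}{s+3R}\right)^k\|x_0-x_*\|_2^2 .
$$
\end{theorem}

\begin{corollary}[The rates of Rebrova and Needell]\label{cor}
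With no assumption on $\kappa(A)$, the BGK method has the rates
$$
\frac{s}{4m\kappa^2(A)}\quad(s\le m)
\qquad\text{and}\qquad
\frac13\left[\frac{\sqrt s\,\sigma_{min}(A)}{\sqrt s\|A\|+\|A\|_F}\right]^2\quad(\text{all } s).
$$
\end{corollary}

\begin{remark}[Large blocks]
The restriction $s\le m$ loses nothing. The rows of $A_S$ are independent and have a density on $\R^n$. So for $s\ge n$ they span $\R^n$ almost surely, and $x_k=x_*$ for all $k\ge1$. Then \eqref{rate} holds whenever its right side is nonnegative. (This proviso is implicit in the first rate in \eqref{RN}, which exceeds $1$ for very large $s$.)
\end{remark}

Using the symmetry of the Gaussian law as well, we obtain the best constant.

\begin{theorem}[Optimal constant]\label{theor2}
In the setting of Theorem~\ref{theor1}, let $1\le s\le n$. Then
$$
\E\|x_k-x_*\|_2^2\le\left(1-\frac{s}{R}\right)^k\|x_0-x_*\|_2^2,
$$
with equality if all singular values of $A$ coincide.
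\end{theorem}

Since $1-s/R\le(1-1/R)^s$, the guarantee for one BGK step is at least as good as the guarantee \eqref{SV} for $s$ single-row steps.

\subsection{Remarks on earlier proofs}\label{earlier}
All the proofs discussed here, including ours, start from the reduction in \cite{GowRic} to a lower bound on $\E\|A_S^\dagger A_Su\|_2^2$ for unit vectors $u$. We know of three earlier routes to such a bound.

Rebrova and Needell \cite{RebNee} estimate $A_S^\dagger$ and $A_Su$ separately and handle their dependence by conditioning. They use a tail bound for the norm of a Gaussian matrix for the first rate in \eqref{RN}, and the inequalities of Chevet and Cram\'er for the second.

Derezi\'nski and Rebrova \cite[Theorem 3.1 and Corollary 3.4]{DerReb} use rank-one update formulas and concentration. They obtain the rate $s/(CR)$ with an absolute constant $C$, and the rate $(1-\epsilon)s/R$ with $\epsilon\le(4s+8\log(3n))/n$. Theorem~\ref{theor2} removes $C$ and $\epsilon$, which we have not seen done before. Their theorem also gives faster rates for decaying spectra, and we do not recover those.

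The shortest earlier route known to us combines two results. Lok and Rebrova \cite[Proposition 2.8]{LokReb} show, by passing through all intermediate block sizes, that a block of $s$ i.i.d.\ sketch vectors inherits the guarantee of $s$ single steps. The single-step rate in \cite{GowRic} comes from estimating the expected ratio of two dependent Gaussian quadratic forms. Together they give the factor $(1-2/(\pi R))^s$ per step, which lies between the factors in Theorems~\ref{theor2} and~\ref{theor1}.

Our proof of Theorem~\ref{theor1} needs neither of these two stages. It has no induction on the block size and no random denominator, and it uses no singular value estimate for the sketch and no tail bound. It treats the whole block by computing the mean and the second moment of a sum of $s$ independent vectors.

The ingredients are classical. Approximating a vector by an average of independent unbiased samples is Maurey's empirical method \cite{Pis}, and similar second moment computations occur in the analysis of mini-batch stochastic gradient descent \cite{Jain} and averaged Kaczmarz methods \cite{Nec}. Lemma~\ref{test} below is the Cauchy--Schwarz inequality; a matrix form of it is used for unbiased low-rank approximation in \cite[Lemma A.2]{Liu}. What we add is the choice of test vectors that makes these ideas apply to the BGK method.

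\section{Proofs of Main Results}\label{sec:proofs}

Let $g_1,\dots,g_s\in\R^m$ be the columns of $S$. The matrix $P:=A_S^\dagger A_S$ is the orthogonal projector onto the row space of $A_S$, that is, onto the span of $A^Tg_1,\dots,A^Tg_s$.

\subsection{Proof of Theorem~\ref{theor1}, convergence estimate via a test vector}\label{proof1}
To show that $Pu$ is long, it suffices to find one vector in the range of $P$ that correlates with $u$.

\begin{lemma}\label{test}
Let $u\in\R^n$ be fixed, and let $w$ be a random vector with $Pw=w$ and $0<\E\|w\|_2^2<\infty$. Then
$$
\E\|Pu\|_2^2\ge\frac{(\E\langle u,w\rangle)^2}{\E\|w\|_2^2}.
$$
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality to $\E\langle u,w\rangle=\E\langle Pu,w\rangle$.
\end{proof}

\begin{proposition}\label{main1}
Every unit vector $u\in\R^n$ satisfies $\E\|Pu\|_2^2\ge s/(s+3R)$.
\end{proposition}
\begin{proof}
Let $v:=A(A^TA)^{-1}u$, so that $A^Tv=u$ and $\|v\|_2^2=u^T(A^TA)^{-1}u\le\sigma_{min}^{-2}(A)$. Take
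$$
w:=y_1+\dots+y_s,\qquad y_i:=\langle g_i,v\rangle\,A^Tg_i .
$$
Then $Pw=w$, and the $y_i$ are independent with mean $A^T\E[g_ig_i^T]v=u$. Let $a_1,\dots,a_n$ be the columns of $A$. Since $\E\langle g_i,z\rangle^4=3\|z\|_2^4$ for every $z\in\R^m$, the Cauchy--Schwarz inequality gives
$$
\E\|y_i\|_2^2=\sum_{j=1}^n\E\big[\langle g_i,v\rangle^2\langle g_i,a_j\rangle^2\big]
\le3\|v\|_2^2\sum_{j=1}^n\|a_j\|_2^2\le3R .
$$
Also $\E\langle y_i,y_l\rangle=\|u\|_2^2=1$ for $i\ne l$. Therefore
$$
\E\langle u,w\rangle=s\qquad\text{and}\qquad\E\|w\|_2^2\le s(s-1)+3sR\le s(s+3R),
$$
and Lemma~\ref{test} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theor1}]
As $S^Tb=A_Sx_*$, the step \eqref{iter} reads $x_{k+1}-x_*=(\Id-P)(x_k-x_*)$. Hence
\begin{equation}\label{pyth}
\|x_{k+1}-x_*\|_2^2=\|x_k-x_*\|_2^2-\|P(x_k-x_*)\|_2^2 .
\end{equation}
The projector $P$ is independent of $x_k$, so Proposition~\ref{main1} yields
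$$
\E\|x_{k+1}-x_*\|_2^2\le\Big(1-\frac{s}{s+3R}\Big)\E\|x_k-x_*\|_2^2 .
$$
Iterating this inequality proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $s\le m$, then $s+3R\le m+3n\kappa^2(A)\le4m\kappa^2(A)$. For every $s$,
\[
(s+3R)\,\sigma_{min}^2(A)\le s\|A\|^2+3\|A\|_F^2\le3\big(\sqrt s\|A\|+\|A\|_F\big)^2 .\qedhere
\]
\end{proof}

\begin{remark}[Other sketches]\label{other}
Suppose only that the columns of $S$ are independent, with $\E g_ig_i^T=\Id$ and $\E\langle g_i,z\rangle^4\le K\|z\|_2^4$ for all $z$. The same proof gives the rate $s/(s+KR)$. For i.i.d.\ entries with mean $0$, variance $1$ and fourth moment $\mu$, we have $\E\langle g_i,z\rangle^4=3\|z\|_2^4+(\mu-3)\sum_jz_j^4$, so one can take $K=\max\{3,\mu\}$. In particular, Theorem~\ref{theor1} holds unchanged for random sign sketches.
\end{remark}

\subsection{Proof of Theorem~\ref{theor2}, optimal constant via symmetry}\label{proof2}
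The test vector above was $A^TSS^Tv$. We now pass to singular coordinates and replace $SS^T$ by an orthogonal projector.

\begin{proposition}\label{main2}
If $1\le s\le n$, then every unit vector $u\in\R^n$ satisfies $\E\|Pu\|_2^2\ge s/R$, with equality if all singular values of $A$ coincide.
\end{proposition}
\begin{proof}
If $n=1$, then $s=R=1$ and $P=\Id$ almost surely, so assume $n\ge2$. Let $A=U\Sigma V^T$ be a thin singular value decomposition, with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. After an orthogonal change of basis in $\R^n$ we have $V=\Id$. Then $P$ projects onto the range of $\Sigma G$, where $G:=U^TS$ is an $n\times s$ standard Gaussian matrix.

For a diagonal sign matrix $D$, replacing $G$ by $DG$ preserves its law and turns $P$ into $DPD$. So $\E P$ is diagonal. Since $\E\|Pu\|_2^2=u^T(\E P)u$, it suffices to treat a coordinate vector $u=e_i$.

Let $\Pi$ be the orthogonal projector onto the range of $G$; its trace is $s$ almost surely. The rows of $G$ are exchangeable, so $\E\Pi_{ii}=s/n$, and $\beta:=\E\Pi_{ji}^2$ is the same for all $j\ne i$. Because $\sum_j\Pi_{ji}^2=\Pi_{ii}$ and $\E\Pi_{ii}^2\ge(s/n)^2$,
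$$
(n-1)\beta\le\frac sn-\frac{s^2}{n^2}=\frac{s(n-s)}{n^2},\qquad\text{and so}\qquad0\le\beta\le\frac{s}{n^2}.
$$
Take $w:=\sigma_i^{-1}\Sigma\Pi e_i$. Then $Pw=w$ and $\E\langle e_i,w\rangle=\E\Pi_{ii}=s/n$. Moreover,
$$
\|w\|_2^2=\sum_j\frac{\sigma_j^2}{\sigma_i^2}\,\Pi_{ji}^2=\Pi_{ii}+\sum_{j\ne i}\Big(\frac{\sigma_j^2}{\sigma_i^2}-1\Big)\Pi_{ji}^2 .
$$
Taking expectations and using $R\ge n$, we find
$$
\E\|w\|_2^2=\frac sn+\beta\Big(\frac{\|A\|_F^2}{\sigma_i^2}-n\Big)\le\frac sn+\beta(R-n)\le\frac{sR}{n^2}.
$$
Lemma~\ref{test} now gives $\E\|Pe_i\|_2^2\ge s/R$. If all $\sigma_j$ coincide, then $R=n$ and $P=\Pi$, so $\E P=(s/R)\Id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theor2}]
Take expectations in \eqref{pyth}, apply Proposition~\ref{main2} conditionally on $x_k$, and iterate.
\end{proof}

\section{Conclusions and future directions}\label{sec:concl}
Both main convergence estimates of \cite{RebNee} follow from the first two moments of one vector in the sketched row space. The argument improves the constants $15$ and $80$ to $4$ and $3$, drops the condition number assumption, and extends to sketches with bounded fourth moments (Remark~\ref{other}). For Gaussian sketches with $s\le n$, a second test vector gives the rate $s/R$, which is the best possible bound of the form $cs/R$.

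We have not revisited the extensions in \cite{RebNee} to finite collections of sketches and to inconsistent systems. It would also be of interest to find equally simple test vectors that give the faster rates of \cite{DerReb} for decaying spectra.

\end{document}
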